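# Limits of Sophisticated Imitation: Counterexamples with Three Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two large populations play a bimatrix game and revise their strategies by imitation. Hofbauer and Schlag showed that in cyclic 2×2 games, sampling two or more individuals keeps long run play near the Nash equilibrium when few individuals revise. These games are strategically zero-sum. We show that the result does not extend to strategically zero-sum 3×3 games. We allow any finite sample size and any strictly improving rules that ignore the names of strategies and let a rare better strategy spread geometrically. For every such pair of rules there is a game in which an open set of states converges to the boundary, at all revision rates. If the rate of spread depends on the payoff level, there is also a game in which almost every orbit keeps returning to a fixed distance from the equilibrium, for all small common revision rates. One explicit game, which can be taken arbitrarily close to constant-sum, has this last property for all the multiple sampling rules of Hofbauer and Schlag and for the adjusted replicator dynamic.

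## 1 Introduction

Imitators have difficulty finding mixed equilibria. Optimal imitation of one sampled individual leads to the replicator dynamic (Schlag, 1998), which in discrete time spirals out to the boundary in Matching Pennies. Hofbauer and Schlag (2000) discovered that a second observation reverses this conclusion. Under their rules SPOR$_n$ with $n\ge2$, long run play in any cyclic 2×2 game approaches the equilibrium as the proportion of revising individuals tends to zero. In the limit of large samples these rules give the adjusted replicator dynamic of Maynard Smith (1982).

One should not expect such a result for all games (Shapley, 1964; Hart and Mas-Colell, 2003). The natural class to try is that of strategically zero-sum games (Moulin and Vial, 1978), which contains the cyclic 2×2 games. In this class the best response, Brown–von Neumann–Nash and Smith dynamics converge in continuous time (see Hofbauer and Sandholm, 2009). At an interior equilibrium the replicator dynamic has a constant of motion (Hofbauer and Sigmund, 1988), so a little damping would appear to be enough.

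In this paper we show that it is not. The damping supplied by SPOR$_n$ comes from slowing down when payoffs are high. But payoffs can be raised by a bonus that depends only on the opponent's strategy and thus affects no incentive. With three strategies, such a bonus can amplify the oscillations. Moreover, a better choice of rule does not help. We consider strictly improving rules of any finite sample size that ignore the names of strategies and let a rare better strategy spread geometrically. This covers every name-independent rule that dominates optimal single sampling, which is the benchmark used by Hofbauer and Schlag. Each such rule fails in some version of Rock–Paper–Scissors with bonuses. If the rate of spread depends on the payoff level, then in a second game the rule fails from almost every initial state, however slow the revision.

The closest earlier work concerns the standard replicator dynamic in Rock–Paper–Scissors. The zero-sum case is conservative (Sato, Akiyama and Farmer, 2002). Aguiar and Castro (2010) describe the heteroclinic network on the boundary. Garrido-da-Silva and Castro (2020) prove that its win–loss cycle attracts when ties are costly, in which case the game is not strategically zero-sum. We use the same cycle and the same method of transition matrices (see also Field and Swift, 1991; Podvigina, 2012). Divergence of multiplicative weights in zero-sum games (Bailey and Piliouras, 2018) is an effect of the step size, whereas the instability caused by bonuses persists in continuous time.

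Near the equilibrium we use the classical instability of a 1:2 resonance (see Khazin and Shnol, 1991). A density argument in the spirit of Rantzer (2001) turns it into a statement about almost all orbits that is uniform in the step size.

## 2 Imitation rules

We use the model of Hofbauer and Schlag (2000), with three strategies per player and payoffs in $[0,1]$. In each round the members of two infinite populations are randomly matched. Then a proportion $\gamma_k\in(0,1]$ of population $k=1,2$ revises. A revising individual samples $n$ members of her own population. Her *rule* assigns a mixed strategy to the resulting list of $n+1$ strategies and realized payoffs, her own included. The two populations may use different rules and sample sizes.

In our counterexamples all realized payoffs are $0$ or $1$. Thus the expected payoff $\pi^k(i,j)$ is the probability that player $k$ receives $1$. Suppose a population is in state $p$ and its strategies have expected payoffs $\pi=(\pi_1,\pi_2,\pi_3)$. Let $p+f(p,\pi)$ be the distribution of the strategy chosen by a revising individual. Then $f$ is a polynomial, and the population dynamic is

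$$p'=p+\gamma_1f^1(p,\pi^1(\cdot,q)),\qquad q'=q+\gamma_2f^2(q,\pi^2(p,\cdot)).\tag{1}$$

As $\gamma_1=\gamma_2\to0$ we obtain the continuous time dynamic

$$\dot p=f^1(p,\pi^1(\cdot,q)),\qquad \dot q=f^2(q,\pi^2(p,\cdot)).\tag{2}$$

A *strictly improving* rule satisfies $\pi\cdot f(p,\pi)\ge0$, with strict inequality unless all strategies in use earn the same. A rule that *dominates* another has at least as large a value of $\pi\cdot f$ everywhere. We call a rule *neutral* if it commutes with permutations of the names of the strategies.

The rule SPOR$_n$ is neutral and strictly improving. For any distribution of payoffs it gives the aggregate monotone dynamic

$$f_i=p_i(\pi_i-p\cdot\pi)\,\phi(p\cdot\pi)\tag{3}$$

with multiplier $\phi_n(x)=1+(1-x)+\dots+(1-x)^{n-1}$. The case $n=1$ is the Proportional Observation Rule, POR. We write $n=\infty$ for the adjusted replicator dynamic, $\phi_\infty(x)=1/x$.

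### 2.1 Rare strategies

Near a pure state, every neutral strictly improving rule resembles (3). Parts (i) and (ii) of the next lemma go back to Schlag (1998, 1999). Write $e_i$ for the pure state $i$ and $\mathbf 1=(1,1,1)$.

**Lemma 1.** *A neutral strictly improving rule has the following properties.*

*(i) $f(p,\ell\mathbf 1)=0$ for all $p$ and $\ell$.*

*(ii) $f_k=p_kg_k(p,\pi)$ for a polynomial $g_k$.*

*(iii) There is a polynomial $\phi$, nonnegative on $[0,1]$, such that for all $k\neq i$*

$$g_k(e_i,\pi)=\phi(\pi_i)(\pi_k-\pi_i).\tag{4}$$

**Proof.** Let $0<\ell<1$. The function $\pi\mapsto\pi\cdot f(p,\pi)$ is nonnegative and vanishes at $\ell\mathbf 1$, since $\sum_kf_k=0$. Its gradient there is $f(p,\ell\mathbf 1)$. This gives (i).

If $p_k=0$, then by (i) strategy $k$ is chosen with probability zero at $\pi=\ell\mathbf 1$. Every list formed from the strategies in use has positive probability there. Hence the rule never chooses a strategy that is absent from the list, which gives (ii).

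As $p\to e_i$, the only lists that contribute to $f_k/p_k$ in the limit have one entry $k$ and $n$ entries $i$. Thus $g_k(e_i,\pi)$ depends only on $\pi_i$ and $\pi_k$, and is affine in $\pi_k$. By (i) it vanishes when $\pi_k=\pi_i$, so it has the form (4). Neutrality makes $\phi$ independent of $i$ and $k$. Improvement near $e_i$ gives $\phi\ge0$. □

We call $\phi$ the *multiplier* of the rule, in agreement with (3). The rule is *receptive* if $\phi$ is not identically zero. Under a rule that is not receptive, a rare strategy never spreads through a pure population at a geometric rate, however much better it is.

**Proposition 2.** *A neutral strictly improving rule is receptive if it dominates POR, and also if its sample size is at most two.*

**Proof.** Restrict $p$ to the edge joining $e_i$ and $e_k$, with $\pi_k\ne\pi_i$. Then $\pi\cdot f=p_k\phi(\pi_i)(\pi_k-\pi_i)^2+O(p_k^2)$, so dominating POR implies $\phi\ge1$. On this edge $f_k$ is a nonzero polynomial in $p_k$ of degree at most $n+1$. If $\phi\equiv0$, it has double zeros at both endpoints, so $n\ge3$. □

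Below we use only neutrality, strict improvement, smoothness and Lemma 1. The arguments therefore apply also to (3) with any smooth positive multiplier, including $n=\infty$.

## 3 Strategically zero-sum games and summary of results

A game is *strategically zero-sum* if it becomes zero-sum after each player's payoffs are multiplied by a positive constant and a function of the opponent's strategy is added. Our main example is Rock–Paper–Scissors with bonuses. Number the six strategies by $\mathbb Z_6$, giving the even ones to player one and the odd ones to player two. The expected payoff of strategy $k$ against strategy $l$ is

$$c_l+\varepsilon\ \text{ if } l=k-1,\qquad c_l-\varepsilon\ \text{ if } l=k+1,\qquad c_l\ \text{ if } l=k+3.\tag{5}$$

The numbers $c_l$ do not affect incentives. The unique Nash equilibrium is uniform play.

Let $P_m$ be the pure state in which $m$ and $m+1$ are played. At $P_m$ the loser does best by replacing $m$ with $m+2$. Let $L_m$ be the edge from $P_m$ to $P_{m+1}$. We call the union of these six edges the *hexagon*.

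The results are proved in Section 5 from two criteria derived in Section 4. For any pair of neutral, receptive, strictly improving rules, the hexagon of a suitable game (5) attracts an open set of states (Theorem 6). If one of the multipliers is not constant, there is a strategically zero-sum game in which almost every orbit keeps leaving a fixed neighborhood of the equilibrium, for all small $\gamma_1=\gamma_2$ (Theorem 7). For SPOR$_n$ with $n\ge2$ we give such a game explicitly (Theorem 8).

The restriction on multipliers in Theorem 7 excludes only rules that behave like single sampling near the boundary. If both multipliers are constant, then in Matching Pennies the four ratios in the boundary criterion of Hofbauer and Schlag have the form $\log(1+h)/|\log(1-h)|<1$, just as under POR.

## 4 Two criteria for divergence

### 4.1 Behavior near the hexagon

Consider the game (5), or a small perturbation of it. Assume that the multipliers are positive at all expected payoffs of the game. Let $s_k$ be the share of strategy $k$ in its population, and let $\gamma_{(k)}$ be the revision rate of that population. By Lemma 1 the dynamic is $s_k'=s_k(1+\gamma_{(k)}g_k(s))$, with $g_k=O(\varepsilon)$. Take $\varepsilon$ so small that $|g_k|\le\frac12$.

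Fix scale factors $h_{(k)}>0$, one for each population, and put

$$u_k=-\frac{\log s_k}{h_{(k)}},\qquad R_k=\frac{\log(1+\gamma_{(k)}g_k)}{h_{(k)}},\qquad r_{m,k}=R_k(P_m).$$

Then $u_k'=u_k-R_k(s)$, and $R_k$ is Lipschitz on the state space.

At $P_m$ in the game (5), switching to $m+2,\ m+3,\ m+4,\ m+5$ gains $2\varepsilon,\ -\varepsilon,\ \varepsilon,\ -2\varepsilon$ respectively. By (4), the corresponding $r_{m,k}$ have these signs. Also

$$R_{m+2}-R_m>0\quad\text{on the closed edge }L_m.\tag{6}$$

This follows from strict improvement inside the edge, and from the signs just found at its ends. Define

$$M_m=\begin{pmatrix}-r_{m,m+3}/r_{m,m+2}&1&0\\-r_{m,m+4}/r_{m,m+2}&0&1\\-r_{m,m+5}/r_{m,m+2}&0&0\end{pmatrix}.$$

Let $K=2\max_{k,s}|R_k(s)|$. An interior state is an *$m$-entry* if $0\le u_{m-1}-u_{m+1}\le K$. Its *depth* is the vector $U=(u_{m+2},u_{m+3},u_{m+4})$. In the next two statements, constants may depend on the game and the dynamic but not on the state.

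**Lemma 3.** *There are constants $C$ and $L_*$ with the following property. Suppose an $m$-entry has depth $U$, and all components of $U$ and $M_mU$ exceed $L\ge L_*$. Then its orbit reaches an $(m+1)$-entry whose depth is within $C$ of $M_mU$. The largest distance from the hexagon on the way tends to zero as $L\to\infty$.*

**Proof.** Let $V$ be the set where $s_k\le\eta$ for $k=m+2,\dots,m+5$. Choose $\eta<\frac1{10}$ so small that $R_k/r_{m,k}\ge\frac12$ on $V$ for these four $k$.

*Reaching $V$.* For large $L$ the initial state is close to the half of $L_{m-1}$ on which $s_{m+1}\ge\frac12$. By (6), a fixed number of steps carries this compact set into the relative interior of $V$. By continuity the same steps carry our state into $V$. Each $u_k$ changes by $O(1)$. Restarting the clock, we have

$$(u_{m+2},u_{m+3},u_{m+4},u_{m+5})(0)=(U,0)+O(1).$$

*Crossing $V$.* Let $t_1$ be the first exit time from $V$. It is finite because $s_{m+2}$ grows geometrically in $V$. Before $t_1$, each of the four small shares is at most $\eta$ and changes monotonically at a geometric rate bounded away from one. Their sums over $t<t_1$ are therefore $O(1)$. Since $R_k$ is Lipschitz,

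$$u_k(t)=u_k(0)-r_{m,k}\,t+O(1)\qquad(0\le t\le t_1).\tag{7}$$

Put $\tau=U_1/r_{m,m+2}$. As $u_{m+2}\ge0$, we get $t_1\le\tau+O(1)$. The number $U_3-r_{m,m+4}\tau$ is the second component of $M_mU$, so $u_{m+4}\ge L-O(1)$ throughout. The shares $s_{m+3}$ and $s_{m+5}$ decrease.

The exit thus occurs with $\eta<s_{m+2}\le2\eta$, and hence $t_1=\tau+O(1)$. By (7),

$$(u_{m+3},u_{m+4},u_{m+5})(t_1)=M_mU+O(1).$$

During the crossing, $u_{m+3}$ and $u_{m+4}$ are at least $L-O(1)$. Moreover $u_{m+2}\ge L/2-O(1)$ for $t\le\tau/2$, and $u_{m+5}\ge L/2-O(1)$ for $t\ge\tau/2$. So the orbit stays close to $L_{m-1}\cup L_m$.

*Reaching the next entry.* At time $t_1$ the difference $u_m-u_{m+2}$ is negative and bounded. By (6), near $L_m$ it increases in each step by at least a positive constant, and by at most $K$. It therefore lands in $[0,K]$ after $O(1)$ steps. During these steps the three large coordinates change by $O(1)$, so the orbit remains near $L_m$. □

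**Proposition 4.** *Suppose that $M=M_5\cdots M_1M_0$ has a simple real eigenvalue $\rho>1$ which exceeds the moduli of the other eigenvalues. Suppose that it has an eigenvector $w$ for which $w$ and all vectors $M_j\cdots M_0w$, $0\le j\le5$, have positive components. Then a nonempty open set of interior states converges to the hexagon.*

**Proof.** Write $U=\alpha w+v$, with $v$ in the complementary invariant plane. Choose a norm with $|Mv|\le\rho'|v|$, where $\rho'<\rho$. Consider the region $|v|<\nu\alpha$, $\alpha>\alpha_0$.

For small $\nu$, all components of $U$ and of the vectors $M_j\cdots M_0U$ are at least a positive constant times $\alpha$. For large $\alpha_0$ we may then apply Lemma 3 six times. A $0$-entry with depth $U$ leads to a $0$-entry with depth $MU+O(1)$, so that

$$\alpha'\ge\rho\alpha-C',\qquad |v'|\le\rho'|v|+C'.$$

For large $\alpha_0$ the new depth is again in the region, and $\alpha'\ge\frac12(1+\rho)\alpha$. The depths grow geometrically, and the orbit converges to the hexagon. The $0$-entries with depth in the region form a set with nonempty interior. □

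Both proofs apply to (2) as well, with $R_k=g_k/h_{(k)}$ and integrals in place of sums. The hypothesis of Proposition 4 is an open condition on $M_0,\dots,M_5$.

### 4.2 Behavior near a resonant equilibrium

Let $v$ be a smooth vector field near $0\in\mathbb C^2=\mathbb R^4$ that commutes with $(z_1,z_2)\mapsto(-z_1,z_2)$. Suppose that, for some $\omega>0$,

$$\dot z_1=i\omega z_1+A\bar z_1z_2+\cdots,\qquad \dot z_2=2i\omega z_2+Bz_1^2+\cdots.\tag{8}$$

The dots stand for other quadratic monomials in $z_j,\bar z_j$ and for terms of higher order.

**Proposition 5.** *If $\operatorname{Im}(AB)\ne0$, there are a neighborhood $\mathcal U$ of $0$ and a number $\gamma_0>0$ with the following property. For the flow of $v$, and for each map $z\mapsto z+\gamma v(z)$ with $0<\gamma<\gamma_0$, the points whose forward orbits stay in $\mathcal U$ form a set of Lebesgue measure zero.*

**Proof.** Divide $v$ by $\omega$ and put $h=\gamma\omega$. This rescales $A$ and $B$ by a positive factor.

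*Normal form.* By symmetry, the quadratic monomials in $\dot z_1$ are $z_1z_2,\ z_1\bar z_2,\ \bar z_1z_2,\ \bar z_1\bar z_2$. Their frequencies are $3,-1,1,-3$. Those in $\dot z_2$ are $z_1^2,\ |z_1|^2,\ \bar z_1^2,\ z_2^2,\ |z_2|^2,\ \bar z_2^2$, with frequencies $2,0,-2,4,0,-4$. Only the two monomials displayed in (8) are resonant. A change of coordinates $\Phi=\mathrm{id}+\Phi_2$, with $\Phi_2$ quadratic, removes the others and preserves $A$, $B$ and the symmetry.

We have the exact identity

$$\Phi(z+hv(z))=\Phi(z)+hD\Phi(z)v(z)+h^2\Phi_2(v(z)).$$

In the new coordinates the map $T:z\mapsto z'$ is therefore

$$\begin{aligned}z_1'&=(1+ih)z_1+hA\bar z_1z_2+O\big(h|z_1||z|(|z|+h)\big),\\ z_2'&=(1+2ih)z_2+hBz_1^2+O\big(h|z|^2(|z|+h)\big).\end{aligned}\tag{9}$$

The first remainder contains the factor $|z_1|$ because it is odd in $z_1$.

We work in a ball $|z|\le\delta$, with $\delta$ and $h$ sufficiently small. There $T$ is injective, and it preserves the condition $z_1\neq0$. The quadratic terms in (9) have zero divergence, so

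$$\det DT=(1+h^2)(1+4h^2)\big(1+O(h|z|(|z|+h))\big).$$

In particular,

$$\log\det DT\ge4h^2-Ch|z|^2.\tag{10}$$

*Removing an inner ball.* By (9), $|z'|\ge(1+h^2)^{1/2}|z|-Ch|z|^2$. Hence $|z'|\ge(1+h^2/4)|z|$ for $|z|\le2h^{3/2}$, while always $|z'|\ge|z|/2$. Every nonzero orbit that stays in the ball thus eventually stays in the shell $h^{3/2}\le|z|\le\delta$.

Let $\mathcal K$ be the set of points with $z_1\ne0$ whose forward orbits stay in this shell. Since $T$ is a local diffeomorphism, it suffices to show that $\mathcal K$ is null.

*A monotone function.* As $\operatorname{Im}(AB)\neq0$, the numbers $\bar A$ and $B$ are independent over $\mathbb R$. Choose $\kappa\in\mathbb C$ with $\operatorname{Re}(2\kappa\bar A)=\operatorname{Re}(\kappa B)=1$, and put

$$W=\operatorname{Re}(\kappa\bar z_1^2z_2).$$

Since $(1-ih)^2(1+2ih)=1+3h^2-2ih^3$, equation (9) gives

$$W'=(1+3h^2)W+h|z_1|^2|z|^2\big(1+O(|z|+h)\big)+O(h^3|z_1|^2|z|).$$

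In the shell $h^2/|z|\le h^{1/2}$, so there

$$W'\ge(1+3h^2)W+\tfrac12h|z_1|^2|z|^2.\tag{11}$$

If $W\ge0$ at a point of $\mathcal K$, then $W$ becomes positive and grows geometrically along its orbit. This is impossible in a bounded set, so $W<0$ on $\mathcal K$. Using $|W|\le|\kappa||z_1|^2|z|$ in (11), we obtain

$$|W'|\le|W|\Big(1+3h^2-\frac{h|z|}{2|\kappa|}\Big)\quad\text{on }\mathcal K.\tag{12}$$

*An expanding measure.* Let $\mathfrak m$ be the measure with density $|W|^{-1/2}$. It is finite on the ball: in polar coordinates $z_j=r_je^{i\theta_j}$ its density is a constant times $r_1^{-1}r_2^{-1/2}|\cos(\theta_2-2\theta_1+\arg\kappa)|^{-1/2}$. By (10) and (12), on $\mathcal K$,

$$\log\frac{|W'|^{-1/2}\det DT}{|W|^{-1/2}}\ge\frac52h^2+h|z|\Big(\frac1{4|\kappa|}-C|z|\Big)\ge2h^2.$$

Since $T\mathcal K\subset\mathcal K$, we have $\mathfrak m(\mathcal K)\ge\mathfrak m(T\mathcal K)\ge e^{2h^2}\mathfrak m(\mathcal K)$. Thus $\mathcal K$ is null.

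*The flow.* Here $\dot W=|z_1|^2|z|^2(1+O(|z|))$, and the divergence is $O(|z|^2)$. Let $\mathcal K$ consist of the points with $z_1\ne0$ whose forward orbits stay in the ball. If $W\geq0$ somewhere on $\mathcal K$, then $W$ is later bounded below by a positive constant. So is $\dot W$, which is impossible. Hence $W<0$ on $\mathcal K$.

The flow therefore expands $\mathfrak m$ on $\mathcal K$ at a rate of at least $|z|/(4|\kappa|)-C|z|^2>0$. The time-one map sends $\mathcal K$ into itself, so again $\mathcal K$ is null. □

The constants in this proof depend only on bounds for $\omega$, $1/\omega$, $1/|\operatorname{Im}(AB)|$ and the derivatives of $v$ up to order three.

## 5 Application to imitation dynamics

**Theorem 6.** *Let both populations use neutral, receptive, strictly improving rules, with arbitrary finite sample sizes.*

1. *There is a game (5), with realized payoffs in $\{0,1\}$, such that for all $\gamma_1,\gamma_2\in(0,1]$ a nonempty open set of interior states converges to the hexagon under (1).*
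2. *If the multipliers are not both constant, the game can be chosen so that this holds under (2) as well, and in all sufficiently close 3×3 games.*
3. *For populations that both use SPOR$_n$, a single game satisfies statement 1 for all $n=1,2,\dots,\infty$.*

**Proof.** We set $c_0=c_2=c_4$, and we will choose the $c_l\in(0,1)$ so that the relevant multipliers are positive there. Use the scale factors

$$h_1=\gamma_1\varepsilon\phi^1(c_3),\qquad h_2=\gamma_2\varepsilon\phi^2(c_0)$$

for populations one and two, omitting $\gamma_k$ in continuous time. Put $\lambda_l=\phi^1(c_l)/\phi^1(c_3)$ for odd $l$, and $\lambda_l=1$ for even $l$. By (4), as $\varepsilon\to0$,

$$(r_{m,m+2},r_{m,m+3},r_{m,m+4},r_{m,m+5})\to(2\lambda_{m+1},-\lambda_m,\lambda_{m+1},-2\lambda_m),$$

uniformly in $\gamma_1,\gamma_2$. Hence $M_m\to Q(\lambda_m/\lambda_{m+1})$, where

$$Q(\theta)=\begin{pmatrix}\theta/2&1&0\\-1/2&0&1\\\theta&0&0\end{pmatrix}.$$

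The matrix $Q(1)$ fixes the positive vector $(2,1,2)$. Its characteristic polynomial is $(t-1)(t^2+t/2+1)$. Thus $Q(1)^6$ has the simple eigenvalue $1$ and a nonreal pair on the unit circle, with real part $-7/128$.

If all $M_m$ are close to $Q(1)$, then $M$ has a real eigenvalue $\rho$ near $1$ and a nonreal pair of modulus $(\det M/\rho)^{1/2}$. The positivity conditions of Proposition 4 hold by continuity. It remains to arrange that $\rho>1$ and $\rho^3>\det M$.

*Case 1: the multipliers are not both constant.* Exchanging the players if necessary, let $\phi^1$ be nonconstant. Choose $c_3$ where $\phi^1$ is positive and has nonzero derivative, and $c_0$ where $\phi^2>0$. Choose $c_1,c_5$ close to $c_3$ so that $\lambda_1>\lambda_3>\lambda_5$.

The limit of $M$ as $\varepsilon\to0$ is $\bar M=N(\lambda_5)N(\lambda_3)N(\lambda_1)$, where

$$N(\lambda)=Q(\lambda)Q(1/\lambda)=\begin{pmatrix}-1/4&\lambda/2&1\\3/(4\lambda)&-1/2&0\\1/2&\lambda&0\end{pmatrix}.$$

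Each factor has determinant $1$. Multiplying out gives

$$\operatorname{tr}\bar M=-\frac{33}{64}+\frac{21}{32}S-\frac3{16}S',$$

where

$$S=\frac{\lambda_3}{\lambda_1}+\frac{\lambda_5}{\lambda_3}+\frac{\lambda_1}{\lambda_5},\qquad S'=\frac{\lambda_1}{\lambda_3}+\frac{\lambda_3}{\lambda_5}+\frac{\lambda_5}{\lambda_1}.$$

Let $J$ exchange the first and third coordinates. Then $N(\lambda)^{-1}=JN(\lambda)J$. So $\operatorname{tr}\bar M^{-1}$ is obtained by exchanging $\lambda_1$ and $\lambda_5$, which exchanges $S$ and $S'$. Since $\det\bar M=1$,

$$\det(I-\bar M)=\operatorname{tr}\bar M^{-1}-\operatorname{tr}\bar M=\frac{27}{32}\,\frac{(\lambda_1-\lambda_3)(\lambda_3-\lambda_5)(\lambda_5-\lambda_1)}{\lambda_1\lambda_3\lambda_5}<0.\tag{13}$$

The real eigenvalue of $\bar M$ therefore satisfies $\rho>1$, and $\rho^3>1=\det\bar M$.

By openness, Proposition 4 applies for a sufficiently small $\varepsilon$, for all $\gamma_1,\gamma_2$ and in continuous time. With $\varepsilon$ fixed, the $r_{m,k}$ depend continuously on the game, uniformly in $\gamma_1,\gamma_2$. This proves statement 2, and statement 1 in this case.

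*Case 2: both multipliers are constant.* Now the $c_l$ do not affect the rates. A gain of $\Delta\varepsilon$ in population $k$ gives the rate $h_k^{-1}\log(1+h_k\Delta)$. Thus $\rho$ and $\det M$ are analytic in $(h_1,h_2)$ near $0$. They are also symmetric, because exchanging $h_1$ and $h_2$ permutes the factors of $M$ cyclically.

For $h_1=h_2=h$ the six factors coincide. Up to a constant factor and terms $O(h^2)$, their characteristic polynomial is

$$(2-2h)t^3-(1+h/2)t^2+(1-h/2)t-(2+2h).$$

Its real root is $1+h+O(h^2)$, and the product of its roots is $1+2h+O(h^2)$. Taking sixth powers and using the symmetry, we find

$$\rho=1+3(h_1+h_2)+O(h_1^2+h_2^2),\qquad\det M=1+6(h_1+h_2)+O(h_1^2+h_2^2).$$

Hence $\rho>1$ and $\rho^3>\det M$ for small $\varepsilon$ and all $\gamma_1,\gamma_2\in(0,1]$. This completes statement 1.

For statement 3, take $c_1<c_3<c_5$. For $2\le n\le\infty$ the function $\phi_n$ is strictly decreasing, and $x\phi_n(x)$ is nondecreasing. Therefore

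$$c_3/c_1\ge\lambda_1>\lambda_3=1>\lambda_5\ge c_3/c_5,$$

and one choice of the $c_l$ serves all these $n$. Since $\phi_n\to\phi_\infty$ uniformly on compact subsets of $(0,1)$, compactness gives a common $\varepsilon$. Case 2 covers $n=1$ after reducing $\varepsilon$ if necessary. □

Theorem 6 leaves open that play starting near the equilibrium might stay close to it. We now exclude this as well. Say that an equilibrium $E$ is *missed* if there are $\delta,\gamma_0>0$ such that

$$\limsup_{t\to\infty}\|(p^t,q^t)-E\|\ge\delta\quad\text{for almost every initial state},\tag{14}$$

both under (2) and under (1) for each $\gamma_1=\gamma_2\in(0,\gamma_0)$. The distance $\delta$ does not depend on the revision rate. A fixed ratio of revision rates is also covered, since a constant factor can be absorbed in a rule.

For small revision rates the map (1) has nonzero Jacobian on the whole state space, so preimages of null sets are null. The same is true of the flow. Hence $E$ is missed whenever Proposition 5 applies at $E$.

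**Theorem 7.** *Let both populations use neutral, receptive, strictly improving rules, with arbitrary finite sample sizes, whose multipliers are not both constant. Then there is a strategically zero-sum 3×3 game, with realized payoffs in $\{0,1\}$, whose unique Nash equilibrium is completely mixed and is missed.*

**Proof.** Assume that $\phi^1$ is nonconstant. Choose $\ell_1,\ell_2\in(0,1)$ with $\phi^1(\ell_1)>0$, $(\phi^1)'(\ell_1)\ne0$ and $\phi^2(\ell_2)>0$. Let

$$a=(1,-1,0),\qquad b=(1,1,-1),\qquad p^*=q^*=(\eta,\eta,1-2\eta).$$

Use the coordinates $x_1=a\cdot p$ and $x_2=b\cdot(p-p^*)$, and likewise $y_1,y_2$ for $q$. Define the game by

$$\pi^1=\ell_1+cy_2+\varepsilon(x_1y_1+\beta x_2y_2),\qquad\pi^2=\ell_2-\varepsilon(x_1y_1+\beta x_2y_2).$$

We choose $\eta,\beta,\varepsilon>0$ and $c$, in this order. The game is strategically zero-sum. Any $x\ne0$ or $y\neq0$ can be exploited, so $E=(p^*,q^*)$ is its only equilibrium. By neutrality the dynamic commutes with $(x_1,y_1)\mapsto(-x_1,-y_1)$.

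By Lemma 1(i), $f^1(p,\ell\mathbf 1+u)=G(p,\ell)u+O(|u|^2)$ for a matrix $G$ with $G\mathbf 1=0$. Put

$$G_{11}=a\cdot Ga,\quad G_{12}=a\cdot Gb,\quad G_{21}=b\cdot Ga,\quad G_{22}=b\cdot Gb.$$

Define $\tilde G_{jk}$ in the same way from $f^2$. After dividing the vector field by $\varepsilon$, we have for $j=1,2$

$$\begin{aligned}\dot x_j&=G_{j1}y_1+\beta G_{j2}y_2+O(\varepsilon|y|^2),\\ \dot y_j&=-\tilde G_{j1}x_1-\beta\tilde G_{j2}x_2+O(\varepsilon|x|^2).\end{aligned}\tag{15}$$

Here $G$ is evaluated at $(p,\ell_1+cy_2)$ and $\tilde G$ at $(q,\ell_2)$. The quadratic Taylor coefficients of the remainders do not depend on $c$. The functions $G_{11},G_{22}$ are even in $x_1$, and $G_{12},G_{21}$ are odd. The same holds for $\tilde G$ and $y_1$.

Lemma 1 determines $G$ near $e_3$. Up to smooth terms that vanish to second order at $p=e_3$,

$$G_{11}=\phi^1(\ell)(p_1+p_2),\qquad G_{22}=4\phi^1(\ell)(p_1+p_2),\qquad G_{21}=2\phi^1(\ell)x_1,$$

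and similarly for $\tilde G$. So we can fix a small $\eta$ such that, at $E$, the four numbers $G_{jj},\tilde G_{jj}$ are positive and

$$d=\partial_\ell G_{11}\ne0,\qquad e=\partial_{x_1}G_{21}\neq0.$$

The linear part of (15) is $\dot x_j=\xi_j^2y_j$, $\dot y_j=-\mu_j^2x_j$, where $\xi_j,\mu_j>0$ are given by

$$\xi_1^2=G_{11},\quad\xi_2^2=\beta G_{22},\quad\mu_1^2=\tilde G_{11},\quad\mu_2^2=\beta\tilde G_{22}.$$

Choose $\beta$ so that $\xi_2\mu_2=2\xi_1\mu_1$. In the coordinates $z_j=\xi_jy_j+i\mu_jx_j$, the system has the form (8).

The coefficient of $z_1^2$ in $x_1y_1$ is $1/(4i\xi_1\mu_1)$. Thus the term $e\,x_1y_1$ in $\dot x_2$ makes a real contribution to $B$, and the term in $x_1y_1$ in $\dot y_2$ makes an imaginary one. All other contributions are $O(\varepsilon)$. Hence

$$\operatorname{Re}B=\frac{\mu_2e}{4\xi_1\mu_1}+O(\varepsilon).$$

Fix $\varepsilon$ so small that this is nonzero and that all payoffs lie in $(0,1)$ for small $|c|$.

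The bonus $c$ enters the quadratic terms only through $cd\,y_1y_2$ in $\dot x_1$ and a multiple of $y_2^2$ in $\dot x_2$. So $B$ does not depend on $c$, and

$$A(c)=A(0)+i\,\frac{cd\mu_1}{4\xi_1\xi_2}.$$

It follows that $\operatorname{Im}(AB)$ is an affine function of $c$ with nonzero slope. Choose a small $c$ at which it does not vanish, and apply Proposition 5. □

For aggregate monotone dynamics no small parameter is needed. Consider the following game, with payoff interval $[0,5]$ and $0\le c\le1$:

$$\begin{array}{c|ccc}&1&2&3\\\hline1&4,\,1&2,\,3&1+c,\,4\\2&2,\,3&4,\,1&1+c,\,4\\3&1,\,4&1,\,4&3+c,\,2\end{array}\tag{16}$$

It is a constant-sum game in which player one receives an extra $c$ whenever player two chooses strategy 3. Its unique equilibrium $E$ has $p^*=q^*=(\frac14,\frac14,\frac12)$. On this payoff interval the multiplier of SPOR$_n$ is $\frac15\phi_n(x/5)$.

**Theorem 8.** *Consider the game (16) under the dynamic (3), with smooth positive multipliers $\phi^1,\phi^2$.*

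1. *If $c>0$ and $(\phi^1)'(2+c/2)\neq0$, then $E$ is missed. In particular, for each $c\in(0,1]$ it is missed under SPOR$_n$ for all $n=2,3,\dots,\infty$, with $\delta$ and $\gamma_0$ independent of $n$.*
2. *In continuous time, $E$ is Lyapunov stable if both multipliers are constant. It is also Lyapunov stable if $c=0$ and both multipliers are nonincreasing.*

**Proof.** Use the coordinates of the previous proof, with $\eta=\frac14$, and put $Z=x_1y_1+x_2y_2$. Then

$$\pi^1=2+\tfrac c2(1-y_2)+Z,\qquad\pi^2=3-Z.$$

Let $\xi^2=\phi^1(2+c/2)$ and $\mu^2=\phi^2(3)$, with $\xi,\mu>0$. Let $\sigma=-\frac c2(\log\phi^1)'(2+c/2)$. Under $p$, the variances of $a$ and $b$ are $\frac12(1+x_2)-x_1^2$ and $1-x_2^2$, and their covariance is $x_1(1-x_2)$. Up to cubic terms the dynamic is therefore

$$\begin{aligned}\dot x_1&=\xi^2\big(\tfrac12y_1+\tfrac12x_2y_1+x_1y_2+\tfrac\sigma2y_1y_2\big),&\dot x_2&=\xi^2\big(y_2+x_1y_1+\sigma y_2^2\big),\\\dot y_1&=-\mu^2\big(\tfrac12x_1+\tfrac12x_1y_2+x_2y_1\big),&\dot y_2&=-\mu^2\big(x_2+x_1y_1\big).\end{aligned}$$

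With $z_j=\xi y_j+i\mu x_j$ this has the form (8), with $\omega=\xi\mu/2$. The coefficients of $\bar z_1z_2$ in $x_1y_2$, $x_2y_1$ and $y_1y_2$ are $i/(4\xi\mu)$, $-i/(4\xi\mu)$ and $1/(4\xi^2)$. The coefficient of $z_1^2$ in $x_1y_1$ is $-i/(4\xi\mu)$. Thus

$$A=\frac{-\xi+i\mu(1+\sigma)}8,\qquad B=\frac{\xi+i\mu}4,\qquad\operatorname{Im}(AB)=\frac{\xi\mu\sigma}{32}.$$

Proposition 5 applies whenever $\sigma\ne0$. This holds for SPOR$_n$ when $c>0$ and $2\le n\le\infty$. On compact subsets of $(0,1)$, $\phi_n$ converges to $\phi_\infty$ with all derivatives, so the constants can be chosen independently of $n$.

Statement 2 follows from the standard function

$$H=\xi^{-2}\sum_ip_i^*\log p_i+\mu^{-2}\sum_jq_j^*\log q_j,$$

which has a strict maximum at $E$. Along (2),

$$\dot H=Z\big(\mu^{-2}\phi^2(\pi^2)-\xi^{-2}\phi^1(\pi^1)\big).$$

This vanishes for constant multipliers. For $c=0$ and nonincreasing multipliers, the bracket is zero or has the sign of $Z$, so $\dot H\ge0$. □

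## 6 Conclusion

In cyclic 2×2 games, a second observation turns the neutral stability of the continuous time replicator dynamic into asymptotic stability. In the game (16) with $c>0$ it turns neutral stability into instability, and no larger sample undoes this. In discrete time the contrast is between long run deviations that vanish with the revision rate and deviations that remain above a fixed $\delta$.

Both effects have the same source. SPOR$_n$ responds to the level of payoffs and not only to their differences, which exposes it to payoff terms of no strategic significance. A rule with a constant multiplier avoids this exposure near the boundary, but is then driven outward by the discreteness of time. Theorem 6 shows that every pair of neutral, receptive, strictly improving rules meets one of these two obstacles.

The two constructions have different strengths. For nonconstant multipliers, convergence to the hexagon survives all small perturbations of the game, but we prove it only for an open set of initial states. Theorems 7 and 8 cover almost all initial states, but use games with a symmetry and an exact resonance.

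We do not know whether a rule outside our class can keep play near equilibrium in all strategically zero-sum 3×3 games. A memoryless, strictly improving rule of finite sample size that did so in both populations would have to depend on the names of strategies, or else fail to be receptive. In the second case it would need at least three observations and, by Proposition 2, could not dominate optimal single sampling.

## References

Aguiar, M. A. D., and S. B. S. D. Castro (2010). Chaotic switching in a two-person game. *Physica D* 239.

Bailey, J. P., and G. Piliouras (2018). Multiplicative weights update in zero-sum games. *Proceedings of the ACM Conference on Economics and Computation*.

Field, M., and J. W. Swift (1991). Stationary bifurcation to limit cycles and heteroclinic cycles. *Nonlinearity* 4.

Garrido-da-Silva, L., and S. B. S. D. Castro (2020). Cyclic dominance in a two-person Rock–Scissors–Paper game. *International Journal of Game Theory* 49. arXiv:1607.08748.

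Hart, S., and A. Mas-Colell (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* 93.

Hofbauer, J., and W. H. Sandholm (2009). Stable games and their dynamics. *Journal of Economic Theory* 144.

Hofbauer, J., and K. H. Schlag (2000). Sophisticated imitation in cyclic games. *Journal of Evolutionary Economics* 10, 523–543. Earlier version: Discussion Paper B-427, University of Bonn, 1998.

Hofbauer, J., and K. Sigmund (1988). *The Theory of Evolution and Dynamical Systems*. Cambridge University Press.

Khazin, L. G., and E. E. Shnol (1991). *Stability of Critical Equilibrium States*. Manchester University Press.

Maynard Smith, J. (1982). *Evolution and the Theory of Games*. Cambridge University Press.

Moulin, H., and J.-P. Vial (1978). Strategically zero-sum games. *International Journal of Game Theory* 7.

Podvigina, O. (2012). Stability and bifurcations of heteroclinic cycles of type Z. *Nonlinearity* 25.

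Rantzer, A. (2001). A dual to Lyapunov's stability theorem. *Systems & Control Letters* 42.

Sato, Y., E. Akiyama, and J. D. Farmer (2002). Chaos in learning a simple two-person game. *Proceedings of the National Academy of Sciences* 99.

Schlag, K. H. (1998). Why imitate, and if so, how? *Journal of Economic Theory* 78.

Schlag, K. H. (1999). Which one should I imitate? *Journal of Mathematical Economics* 31.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press.
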